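# A SHORT PROOF OF THE 2-REGULARITY THEOREM FOR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov described the tangent directions to a finite-dimensional set given by parametric complementarity constraints whose data are twice differentiable at the reference point. Every tangent direction lies in an explicit cone, and an element of this cone is tangent if the equality constraints are 2-regular with respect to it. We give a short, self-contained proof of this theorem under the original assumptions. One rescaled equation represents all the constraints, and its solutions are found by minimizing a penalty function over a ball. The argument uses only Taylor's formula, compactness, and the vanishing of the gradient at an interior minimizer. No Lyusternik-type, implicit function, or fixed point theorem is needed. The same equation also yields the associated primal-dual optimality conditions along a 2-regular critical direction.

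**Key words.** complementarity constraints, tangent cone, 2-regularity, penalty function, optimality conditions.

**AMS subject classifications.** 90C30, 90C33.

## 1. Introduction

We study the tangent directions to the set

$$D:=\{z=(x,y)\in\mathbb R^n\times\mathbb R^m \mid y\ge 0,\ g(z)\ge 0,\ \langle g(z),y\rangle=0\},\tag{1.1}$$

where $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$. Such sets are the feasible regions of mathematical programs with complementarity constraints [11, 16]:

$$\text{minimize } f(z)\quad\text{subject to } z\in D.\tag{1.2}$$

The Mangasarian–Fromovitz constraint qualification fails on $D$, so the usual linearization cannot be relied upon. For $g$ twice differentiable at the point of interest, Izmailov and Solodov [10, Theorem 3.1] showed that 2-regularity of the equality constraints alone is a substitute. Our purpose is to simplify the proof of their theorem.

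The proof in [10] has two stages. The generalized Lyusternik theorem for 2-regular mappings [12, 17, 2] is quoted to obtain an arc satisfying the equality constraints, and the inequalities are then checked along this arc. Most of the work lies in the quoted theorem. It is usually proved by rescaling and an implicit function theorem [12, 6], or by a contraction principle [9]; see [15] for a more recent proof and [3] for a survey. Later work treats more general constraint systems by means of stability theorems or generalized differentiation [1, 7, 4].

The proof below replaces both stages. We write complementarity with the minimum function and rescale, obtaining mappings $\Phi_t$ whose zeros correspond to points of $D$. The cone of [10] turns out to be the zero set of their limit $\Phi_0$, which gives the necessary condition for tangency. For sufficiency, we minimize $\|\Phi_t(w)\|+\|w-h\|^2$ and observe that 2-regularity forces the first term to vanish. There is no iteration to control, no constant to estimate, and no inequality constraint left to verify.

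The ingredients are known. The rescaling is a form of the blowing-up construction of [12, 6], and the minimum function is standard in complementarity (see, e.g., [16]). Penalizing and then passing to the limit in normalized multipliers is McShane's method for the multiplier rule [13]; see also [5]. Differentiating the norm of a nonzero residual at a perturbed minimizer is the idea behind Ioffe's regularity criterion [8]. The observation that 2-regularity makes the direction strictly complementary is from [10]. Our contribution is to combine these into a direct proof.

Fix $z^*=(x^*,y^*)\in D$ and put

$$I_0:=\{i\mid y_i^*=g_i(z^*)=0\},\qquad I_g:=\{i\mid y_i^*>0\}.$$

For any other index, $g_i>0$ near $z^*$, so the $i$-th pair of constraints just says $y_i=0$. As in [10], we eliminate such variables and take $I_0\cup I_g=\{1,\dots,m\}$. The mapping of equality constraints is

$$F_i(z):=\begin{cases}y_ig_i(z),& i\in I_0,\\ g_i(z),& i\in I_g.\end{cases}\tag{1.3}$$

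Section 2 recalls 2-regularity and proves the one lemma we need. Section 3 proves the theorem, and Section 4 derives the optimality conditions.

Norms are Euclidean, $\mathrm{Id}$ is the identity matrix, and $e^i\in\mathbb R^{n+m}$ is the gradient of $z\mapsto y_i$. A mapping $G$ is *twice differentiable at* $z^*$ if it is differentiable near $z^*$ and

$$G'(z^*+d)=G'(z^*)+G''(z^*)[d]+o(\|d\|).\tag{1.4}$$

With $G''(z^*)[d]^2:=(G''(z^*)[d])d$, Taylor's formula then reads

$$G(z^*+d)=G(z^*)+G'(z^*)d+\tfrac12G''(z^*)[d]^2+o(\|d\|^2).\tag{1.5}$$

The *tangent cone* $T_D(z^*)$ consists of all $h$ for which there is a mapping $r$ with $z^*+th+r(t)\in D$ for all $t\ge0$ and $\|r(t)\|=o(t)$. Limits in $t$ are taken over $t>0$.

## 2. 2-regularity and a lemma on zeros

**Definition 2.1.** Let $F$ be twice differentiable at $z^*$, and let $P$ be the orthogonal projector onto $(\operatorname{Im}F'(z^*))^\perp$. The mapping $F$ is *2-regular* at $z^*$ with respect to $h$ if the matrix $F'(z^*)+PF''(z^*)[h]$ has linearly independent rows.

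The following lemma is our only existence tool.

**Lemma 2.2.** *For all small $t>0$, let $\Phi_t$ be a continuous mapping from the closed unit ball centered at $h\in\mathbb R^l$ to $\mathbb R^k$, and let $\Phi_t(h)\to0$ as $t\to0$. Suppose that $\Phi_t'(w)$ exists for all $(t,w)$ near $(0,h)$ with $t>0$, and tends to a matrix $J$ with linearly independent rows as $(t,w)\to(0,h)$. Then for all small $t$ there is $w_t$ with $\Phi_t(w_t)=0$, and $w_t\to h$ as $t\to0$.*

*Proof.* Let $w_t$ minimize $\|\Phi_t(w)\|+\|w-h\|^2$ over the ball. Comparison with $w=h$ gives $\|w_t-h\|^2\le\|\Phi_t(h)\|\to0$. In particular, $w_t$ is an interior point for small $t$.

Suppose that $\Phi_t(w_t)\ne0$ along a sequence $t\to0$. For small $t$ in this sequence the minimized function is differentiable at $w_t$, so

$$\Phi_t'(w_t)^T\lambda_t+2(w_t-h)=0,\qquad \lambda_t:=\Phi_t(w_t)/\|\Phi_t(w_t)\|.$$

Any accumulation point $\lambda$ of the unit vectors $\lambda_t$ satisfies $J^T\lambda=0$ and $\|\lambda\|=1$. This contradicts the independence of the rows of $J$. ∎

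The one-dimensional case shows why the minimum function fits Definition 2.1.

**Example 2.1.** Let $n=m=1$, $I_0=\{1\}$, and $a:=\nabla g(z^*)$. Then $F'(z^*)=0$ and $F''(z^*)[h]=va+\langle a,h\rangle e^1$ for $h=(u,v)$. Suppose that $\min\{v,\langle a,h\rangle\}=0$ and that $F$ is 2-regular with respect to $h$. Then exactly one of $v$ and $\langle a,h\rangle$ is positive. Hence the minimum is a linear function near $h$, with gradient $a$ or $e^1$, respectively. In either case $F''(z^*)[h]$ is a positive multiple of this gradient.

## 3. Tangent directions to complementarity constraints

Let $g$ be twice differentiable at $z^*$, and write

$$a_i:=\nabla g_i(z^*),\qquad G:=(g_i)_{i\in I_g},\qquad A:=G'(z^*),\qquad B:=G''(z^*).$$

Let $\Pi$ be the orthogonal projector onto $(\operatorname{Im}A)^\perp$, so that $\Pi A=0$. The cone introduced in [10] is

$$H:=\left\{h=(u,v)\ \middle|\ \begin{array}{l} v_i\ge0,\ \ \langle a_i,h\rangle\ge0,\ \ v_i\langle a_i,h\rangle=0,\ \ i\in I_0,\\ Ah=0,\ \ \Pi B[h]^2=0\end{array}\right\}.$$

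For $i\in I_0$ we have $\nabla F_i(z)=y_i\nabla g_i(z)+g_i(z)e^i$, which vanishes at $z^*$. Therefore $P=\operatorname{diag}(\mathrm{Id},\Pi)$, and the matrix of Definition 2.1 is

$$\begin{pmatrix}B_0[h]\\ A+\Pi B[h]\end{pmatrix},\qquad\text{where } B_0[h] \text{ has rows } v_ia_i+\langle a_i,h\rangle e^i,\ \ i\in I_0.\tag{3.1}$$

**Theorem 3.1** (Izmailov and Solodov [10, Theorem 3.1]). *Let $g$ be twice differentiable at $z^*\in D$.*

1. *The inclusion $T_D(z^*)\subset H$ holds.*
2. *If $h\in H$ and the mapping $F$ in (1.3) is 2-regular at $z^*$ with respect to $h$, then $h\in T_D(z^*)$.*

*Proof.* For $w=(p,q)\in\mathbb R^n\times\mathbb R^m$ and $t>0$, define

$$\Phi_t(w):=\begin{pmatrix}\big(\min\{q_i,\ t^{-1}g_i(z^*+tw)\}\big)_{i\in I_0}\\[3pt] t^{-1}(\mathrm{Id}+t^{-1}\Pi)\,G(z^*+tw)\end{pmatrix},\qquad 
\Phi_0(w):=\begin{pmatrix}\big(\min\{q_i,\ \langle a_i,w\rangle\}\big)_{i\in I_0}\\[3pt] Aw+\tfrac12\Pi B[w]^2\end{pmatrix}.$$

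The matrix $\mathrm{Id}+t^{-1}\Pi$ is positive definite, $y_i^*=0$ on $I_0$, and $y_i^*>0$ on $I_g$. Moreover, the vectors $Aw$ and $\Pi B[w]^2$ are orthogonal. Hence, for $w$ in a bounded set and all small $t>0$,

$$\Phi_t(w)=0\iff z^*+tw\in D,\qquad\qquad \Phi_0(w)=0\iff w\in H.\tag{3.2}$$

Since $g(z^*)=0$ and $\Pi A=0$, Taylor's formula (1.5) gives, for every $h$,

$$\Phi_t(w)\to\Phi_0(h)\quad\text{as }(t,w)\to(0,h).\tag{3.3}$$

If $h\in T_D(z^*)$, then $w_t:=h+r(t)/t$ tends to $h$, and $\Phi_t(w_t)=0$ for small $t$. Thus $\Phi_0(h)=0$ by (3.3), which proves the first assertion.

Now let $h=(u,v)\in H$, and let the rows of (3.1) be linearly independent. No row is zero, so for each $i\in I_0$ one of $v_i$ and $\langle a_i,h\rangle$ is positive and the other is zero. These two numbers are the limits, as $(t,w)\to(0,h)$, of the entries of the $i$-th minimum in $\Phi_t(w)$. Near $(0,h)$ that minimum therefore coincides with the entry that tends to zero. It follows that it is differentiable in $w$, and its gradient tends to

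$$J_i:=\begin{cases}e^i,&\text{if }\langle a_i,h\rangle>0,\\ a_i,&\text{if }v_i>0.\end{cases}$$

By (1.4) and $\Pi A=0$, the Jacobian of the lower block of $\Phi_t$ is

$$G'(z^*+tw)+\Pi\,\frac{G'(z^*+tw)-A}{t}\ \longrightarrow\ A+\Pi B[h].$$

So $\Phi_t'(w)$ tends to a matrix $J$, which is (3.1) with each row $i\in I_0$ divided by $v_i+\langle a_i,h\rangle>0$. The rows of $J$ are thus linearly independent.

For small $t$ the mapping $\Phi_t$ is continuous on the closed unit ball around $h$, and $\Phi_t(h)\to\Phi_0(h)=0$. Lemma 2.2 and (3.2) give $w_t\to h$ with $z^*+tw_t\in D$ for all small $t>0$. Take $r(t):=t(w_t-h)$ for these $t$, and $r(t):=-th$ otherwise. ∎

**Corollary 3.2** (cf. [10, Corollary 3.2]). *Let $g$ be twice differentiable at $z^*\in D$. If $F$ is 2-regular at $z^*$ with respect to each element of a dense subset of $H$, then $T_D(z^*)=H$.*

*Proof.* The cone $T_D(z^*)$ is closed, being the zero set of the Lipschitz function $h\mapsto\limsup_{t\to0}t^{-1}\operatorname{dist}(z^*+th,D)$. Apply Theorem 3.1. ∎

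The theorem quoted in [10] is itself a special case of what we have proved. Given an equation $\Psi(x)=0$, take $g(x,y)=\Psi(x)$ and $y^*=(1,\dots,1)$. Then $I_0=\emptyset$, and Theorem 3.1 becomes the finite-dimensional generalized Lyusternik theorem [10, Theorem 2.2].

Under our hypotheses $g'$ may be discontinuous at points arbitrarily close to $z^*$. The $C^1$ implicit function theorem therefore cannot simply replace Lemma 2.2. On the other hand, the lemma relies on compactness, so the argument as given does not cover the Banach space versions of the generalized Lyusternik theorem.

## 4. Optimality conditions

For completeness, we derive the primal-dual conditions of [10] from Theorem 3.1. The idea of minimizing the linearized objective over $H$ is taken from that paper. Describing $H$ by the equation $\Phi_0=0$ removes the need to discard inequality constraints and to differentiate the complementarity products.

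We use the classical necessary conditions [14, Theorems 12.1 and 12.5] in the following form. Let $\bar h$ be a local minimizer of $\varphi$ subject to $\Psi=0$, where $\varphi$ and $\Psi$ are $C^2$ near $\bar h$ and the rows of $\Psi'(\bar h)$ are linearly independent. Then there is a unique $\eta$ such that $\varphi+\langle\eta,\Psi\rangle$ has zero gradient at $\bar h$. The Hessian of this function at $\bar h$ is positive semidefinite on $\operatorname{Ker}\Psi'(\bar h)$.

**Theorem 4.1** ([10, Theorem 4.2]). *Let $z^*$ be a local solution of (1.2) at which $f$ is differentiable and $g$ is twice differentiable. Let $F$ be 2-regular at $z^*$ with respect to some $\bar h=(\bar u,\bar v)\in H$ satisfying $\langle\nabla f(z^*),\bar h\rangle=0$. Then there are unique $\lambda\in\mathbb R^{|I_0|}$, $\mu^1\in\operatorname{Im}A$ and $\mu^2\in(\operatorname{Im}A)^\perp$ such that*

$$\nabla f(z^*)+B_0[\bar h]^T\lambda+A^T\mu^1+B[\bar h]^T\mu^2=0.\tag{4.1}$$

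*Furthermore, $\langle\mu^2,B[h]^2\rangle\ge0$ for every $h$ satisfying*

$$Ah=0,\qquad B_0[\bar h]h=0,\qquad B[\bar h]h\in\operatorname{Im}A.\tag{4.2}$$

*Proof.* The rows of (3.1) remain independent for $h$ near $\bar h$. By Theorem 3.1, every $h\in H$ near $\bar h$ is tangent to $D$ at $z^*$, and so satisfies $\langle\nabla f(z^*),h\rangle\ge0$. Thus $\bar h$ is a local minimizer of $\langle\nabla f(z^*),\cdot\rangle$ subject to $\Phi_0=0$.

As in the proof of Theorem 3.1, each minimum in $\Phi_0$ is attained near $\bar h$ by one fixed entry. Hence the upper block of $\Phi_0$ is linear there, the lower block is quadratic, and $\Phi_0'(\bar h)$ is the matrix $J$ associated with $\bar h$. The classical conditions give a unique pair $(\nu,\mu)$ with

$$\nabla f(z^*)+\sum_{i\in I_0}\nu_iJ_i+(A+\Pi B[\bar h])^T\mu=0,$$

and they give $\langle\mu,\Pi B[h]^2\rangle\ge0$ whenever $Jh=0$. The invertible substitution

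$$\lambda_i=\frac{\nu_i}{\bar v_i+\langle a_i,\bar h\rangle},\qquad \mu^2=\Pi\mu,\qquad \mu^1=\mu-\mu^2$$

turns this equation into (4.1), and the inequality into $\langle\mu^2,B[h]^2\rangle\ge0$. Finally, $Jh=0$ is equivalent to (4.2), because $Ah$ and $\Pi B[\bar h]h$ are orthogonal. ∎

## References

[1] A.V. Arutyunov, E.R. Avakov, and A.F. Izmailov. Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications. *Mathematical Programming*, 114:37–68, 2008.

[2] E.R. Avakov. Extremum conditions for smooth problems with equality-type constraints. *USSR Computational Mathematics and Mathematical Physics*, 25:24–32, 1985.

[3] E. Bednarczuk, O. Brezhneva, K. Leśniewski, A. Prusińska, and A. Tret'yakov. Towards nonlinearity. The $p$-regularity theory. Applications and developments. arXiv:2501.07671, 2025.

[4] M. Benko and P. Mehlitz. On the directional asymptotic approach in optimization theory. *Mathematical Programming*, 209, 2025.

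[5] O. Brezhneva, A.A. Tret'yakov, and S.E. Wright. A short elementary proof of the Lagrange multiplier theorem. *Optimization Letters*, 6:1597–1601, 2012.

[6] M. Buchner, J. Marsden, and S. Schecter. Applications of the blowing-up construction and algebraic geometry to bifurcation problems. *Journal of Differential Equations*, 48:404–433, 1983.

[7] H. Gfrerer. Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, 24:898–931, 2014.

[8] A.D. Ioffe. Regular points of Lipschitz functions. *Transactions of the American Mathematical Society*, 251:61–69, 1979.

[9] A.F. Izmailov and M.V. Solodov. Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications. *Mathematical Programming*, 89:413–435, 2001.

[10] A.F. Izmailov and M.V. Solodov. Complementarity constraint qualification via the theory of 2-regularity. *SIAM Journal on Optimization*, 13:368–385, 2002.

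[11] Z.-Q. Luo, J.-S. Pang, and D. Ralph. *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, 1996.

[12] R.J. Magnus. On the local structure of the zero-set of a Banach space valued mapping. *Journal of Functional Analysis*, 22:58–72, 1976.

[13] E.J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

[14] J. Nocedal and S.J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

[15] A. Prusińska and A. Tret'yakov. $p$-Regularity theory. Tangent cone description in the singular case. *Ukrains'kyi Matematychnyi Zhurnal*, 67, 2015.

[16] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25:1–22, 2000.

[17] A.A. Tret'yakov. Necessary and sufficient conditions for optimality of $p$-th order. *USSR Computational Mathematics and Mathematical Physics*, 24:123–127, 1984.
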